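# Timetable: Scalable Cross-Cluster Insurance for Single-Task Jobs with Hidden Speeds, and Its Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler can insure a task by running copies of it in several clusters and keeping the first result. The existing competitive analysis of such insurance replaces the random speeds of the copies by their expected maximum. We ask what can be guaranteed when the speeds stay random and the scheduler sees nothing but completions. In our model each job is one preemptible task, and computing slots are the only shared resource. A job draws one hidden duration per cluster from a known, finitely supported distribution, independently of other jobs. The benchmark is the best unit-speed policy that knows all arrivals but not the draws.

At speed $1+\varepsilon$, as $\varepsilon\to0$, the best competitive ratio for expected weighted flowtime lies between $2^{\Omega(1/\varepsilon)}$ and $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. The upper bound is achieved by a randomized algorithm, Timetable. It does not depend on the number of clusters or on the distributions, and it allows any correlation among the durations of one job. The lower bound applies to every randomized online algorithm, even with unit weights and independent durations that take at most two values.

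## 1 Introduction

In a cloud-edge system, one task may run quickly in one cluster and stall in another. Wang, Qian and Lu [1] respond with PingAn, which launches copies across clusters. They observe that a task behaves alike on the slots of one cluster, that its speed in each cluster has a distribution which logs reveal, and that watching remote copies is expensive.

Their analysis then lets a set of copies progress at the expected maximum of its speeds. In that model they state a competitive ratio of order $1/\varepsilon$ at speed $1+\varepsilon$.

Averaging removes an essential feature of the problem. A copy that has run for long without finishing is evidence that its cluster is slow for this task, and relaunching it there does not help. A second cluster is needed only if the first disappoints. Each task therefore has an economical *order* in which to try the clusters. Departing from that order wastes capacity, while keeping to it makes the task queue at one cluster after another.

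We ask whether a scalable algorithm still exists, that is, one whose ratio at speed $1+\varepsilon$ depends only on $\varepsilon$. We also ask how large that ratio must be.

We make three contributions, all for preemptible single-task jobs with known, finitely supported durations that are independent across jobs.

- We give a randomized algorithm with ratio $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ against the best policy that cannot see the durations (Theorem 5). Each job tries its clusters on a periodic timetable in the *logarithm* of its age, with a random phase. To our knowledge, no constant ratio was known for this problem at any constant speed.
- We prove that every online algorithm has ratio $2^{\Omega(1/\varepsilon)}$ (Theorem 1). No guarantee polynomial in $1/\varepsilon$ can therefore carry over from the averaged model. The two exponents differ by a logarithmic factor, which we leave open.
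- Timetable must choose an order for each job, which is a finite search in general. When the durations are also independent across clusters, a simple sweep finds a suitable order (Proposition 6).

The upper bound does not cover the gate bandwidth limits, multi-task jobs or shared outages of [1]. Its constants are large, and we report no experiments.

## 2 Related Work

**Cloning with competitive guarantees:** Xu and Lau [2] and Xu et al. [3] describe copies on statistically identical machines by a concave speedup function. The latter obtain ratio $O(1/\varepsilon)$ at speed $1+\varepsilon$. PingAn [1] takes the speedup approach to heterogeneous clusters. Raaijmakers and Borst [4] keep heterogeneous speeds random, but study queue stability.

**Flowtime on heterogeneous machines:** With known durations, unrelated machines admit a scalable algorithm [5], with ratio $O(1/\varepsilon)$ [6]. With unknown job sizes and known speeds, the ratio $O(1/\varepsilon^2)$ is achievable [7]. Scalability has since been extended to substitute valuations [8] and to support-submodular polytopes [9]. All these schedulers know how the machines compare for each job, which is what our model hides.

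**Stochastic scheduling and search:** Gupta et al. [10] and Jäger [11] schedule stochastic jobs online on unrelated machines, against the same kind of benchmark as ours. They treat completion time without preemption or copies, and their ratios grow with the coefficient of variation. One of our jobs in isolation is a search problem related to Pandora's box [12], golf with several balls [13] and min-sum set cover [14].

**Ideas that we borrow:** Our planning step adapts greedy dispatch [5, 6], applied to expected sizes as in [10]. It uses Sidney's decomposition [15] and the usual conversion from fractional flowtime [16]. The sweep follows the amortization of Kleinberg, Waggoner and Weyl [17]. Random delays go back to Leighton, Maggs and Rao [18]. Delays that compound along a route appear in lower bounds for packet protocols [19].

## 3 System Model and Insurance Problem

### 3.1 Clusters and Jobs

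Cluster $k$ has $M_k\ge1$ slots. There are finitely many jobs. Job $j$ has an arrival time $r_j$, a weight $w_j>0$ and a random vector of durations $T_j=(T_{jk})_k$ with entries in $(0,\infty]$. In the terms of [1], $T_{jk}$ is the data size divided by the realized execution rate.

Each $T_j$ has finite support and always has a finite entry. The vectors of different jobs are independent. The entries of one vector may be correlated.

A job has at most one copy per cluster, since a second would have the same duration. A running copy occupies one slot and accumulates service at the speed of the system. Copies can be paused and resumed freely, and they do not share progress. If $x_{jk}$ denotes the service received in cluster $k$, the job completes at the first time $C_j$ at which $x_{jk}\ge T_{jk}$ for some $k$. A policy learns about $T_j$ only through this completion.

### 3.2 Quantification of Progress

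Let $Q_j(x)=\Pr[T_{jk}>x_k\text{ for all }k]$. Fix all randomness other than $T_j$, and run a policy while withholding the completion of $j$ for as long as $Q_j>0$. We call the resulting service path $x_j(t)$ the *trajectory* of $j$. The true run follows it until $j$ completes. Hence, conditionally on the other randomness, $j$ is unfinished at time $t$ with probability $Q_j(x_j(t))$.

For a policy that reacts only to completion times there is an equivalent *threshold description*. Draw independent uniform variables $\xi_j\in[0,1]$, and let $j$ complete as soon as $Q_j(x_j(t))\le\xi_j$.

To check the equivalence, fix the policy's coins and a candidate list of completion times. These determine all service paths. In both descriptions, the probability of the list is the product over $j$ of the jump of $Q_j(x_j(\cdot))$ at the listed time. In the threshold description, the trajectory of $j$ is the run with $\xi_j=0$.

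The finite support points of $T_{jk}$ cut the service axis of cluster $k$, starting from $0$, into *pieces*. A piece $a$ has a cluster $k(a)$, a length $\ell_a$ and a right endpoint $x_a$. It *succeeds* if $T_{j,k(a)}=x_a$.

A *plan* is a sequence of distinct pieces that contains an initial run of each cluster's pieces, in their natural order. For a piece of the plan, put

$$q_a=\Pr[\text{no earlier piece succeeds}],\qquad \mu_a=\Pr[a\text{ is the first piece that succeeds}].$$

We require all $q_a>0$ and $\sum_a\mu_a=1$, and we call $\mu_a$ the *mass* of $a$. Thus $q_a$ is the total mass of $a$ and the later pieces. However the pieces are served,

$$Q_j\le u_j:=\text{total mass of the pieces not yet finished}.\tag{1}$$

### 3.3 Formulation

The cost of a policy is $\mathbb E\sum_jw_j(C_j-r_j)$. An online algorithm learns $w_j$ and the law of $T_j$ at time $r_j$. Let OPT be the infimum cost of unit-speed policies that know all arrivals, weights and laws in advance. The instance does not depend on the draws or on the algorithm's coins. An algorithm is $c$-competitive if its cost is always at most $c\cdot\mathrm{OPT}$.

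**Difficulty of the problem:** The benchmark's only extra knowledge concerns future arrivals. That is enough to force an exponential loss.

**Theorem 1.** *Let $0<\varepsilon\le1/1920$ and $d=\lfloor1/(480\varepsilon)\rfloor$. Every randomized online algorithm with speed $1+\varepsilon$ has competitive ratio at least $2^{d-15}$. This holds with $4d-5$ single-slot clusters, unit weights, and mutually independent durations that take at most two values each.*

*Proof.* See Appendix A.1. ∎

## 4 Timetable Insurance

### 4.1 Algorithm Design

For $0<\varepsilon\le1$, set

$$\delta=\frac{\varepsilon}{100},\qquad\eta=\frac\delta8,\qquad P=\left\lceil\frac{17+\ln(1+8/\eta)}{\eta\delta}\right\rceil,\qquad\Gamma=\left(\frac7\delta\right)^4.$$

Timetable has three parts. Planning balances expected work and ignores the order between clusters. The timetable restores that order. Admission protects the clusters from random overload.

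**Planning.** Each cluster has a *virtual queue* of divisible work, and each unit of this work carries a weight, called its density. The queue drains at rate $S_k=e^{5\delta}M_k$, highest density first, with ties broken by insertion order. Let $B_k(\rho)$ be the amount of queued work of density above $\rho$.

When job $j$ arrives, compute

$$\lambda_k(\theta)=\int_0^\infty\big(B_k(\rho)/S_k-\theta\big)^+\,d\rho.$$

A *labelled plan* is a plan with labels $\theta_a\ge x_a$ that are nondecreasing along each cluster. Define

$$\mathrm{price}=\sum_aq_a\ell_a\lambda_{k(a)}(\theta_a),\qquad\mathrm{wait}=w_j\sum_a\mu_a\theta_a.$$

Choose a labelled plan such that

$$\mathrm{price}+3\,\mathrm{wait}\le e^{4\delta}\big(\mathrm{price}'+\mathrm{wait}'/\delta\big)\tag{2}$$

for every labelled plan, whose values are marked by primes. A minimizer of the left side will do.

On each cluster, give piece $a$ the virtual work $q_a\ell_a$ and the weight $w_j\mu_a$. Plot cumulative weight against cumulative work, and take the least concave majorant. Its maximal linear segments group the pieces into *blocks*. Insert each block $G$ into the virtual queue, with its slope $\rho_G$ as density.

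Let $t_G$ be the time at which a fraction $e^{-\delta}$ of $G$ has drained. The *class* $\tau_a$ of a piece $a\in G$ is the least number $2^c$, $c\in\mathbb Z$, that is at least $\max\{t_G-r_j,\,x_a\}$. Classes are nondecreasing along each cluster, and $\tau_a$ is known by time $r_j+\tau_a$. Plans and classes depend only on the instance, and not on any random outcome.

**The timetable.** Put $A_z=e^{\eta z}$ for $z\in\mathbb Z$. *Round* $z$ of job $j$ is the interval $[r_j+A_z,\,r_j+A_{z+1})$. Its *window* $I_{jz}$ is a fixed longest dyadic interval $[n2^c,(n+1)2^c)$ inside it, so that

$$\eta A_z/4\le|I_{jz}|\le A_z.\tag{3}$$

Put $\beta_i=e^{-\delta i}$. The *stage* of $a$ is the integer $i_a\ge0$ with $\beta_{i_a+1}<q_a\le\beta_{i_a}$. Each job draws an independent uniform phase $v_j\in\{0,\dots,P-1\}$.

Piece $a$ is *eligible* in round $z$ if $|I_{jz}|\ge\Gamma\tau_a$. An eligible piece is *permitted* if, at the start of the window, it is

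- *on schedule*: $z\equiv v_j+i_a\pmod P$ and $u_j\le e^\delta\beta_{i_a}$; or
- *cheap*: $u_j\le\delta^3q_a$.

**Admission.** For a dyadic interval $I$, let $n_a(I)$ be the number of rounds in which $a$ is eligible and whose window lies in $I$. The *budget* of $a$ is

$$b_a(I)=q_a\ell_a\Big(e^{2\delta}\min\{1,n_a(I)/P\}+\delta^3\,\mathbf 1[n_a(I)>0]\Big).$$

Let $J$ be a dyadic interval that starts at time $t$. The *test* $(k,\tau,J)$ passes if the following holds for every dyadic $I\supseteq J$. The distinct class-$\tau$ pieces of cluster $k$ that were requested at times up to and including $t$, for windows inside $I$, have total length at most

$$\sum_ab_a(I)+M_k|I|\,(\tau/|I|)^{1/4}.\tag{4}$$

The sum ranges over the class-$\tau$ pieces of cluster $k$ whose jobs arrived by time $t-\tau$. These pieces are known at time $t$, and they include all the requested ones. The last term of (4) grows without bound, so only finitely many $I$ need checking.

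> **Algorithm 1: Timetable**
>
> 1. When job $j$ arrives, choose its plan, update the virtual queues and draw $v_j$.
> 2. At the start of each window $I_{jz}$, an unfinished job $j$ requests, on each cluster, the longest run of permitted pieces that begins at its first unfinished piece there.
> 3. Cluster $k$ accepts the longest prefix of this request whose pieces $a$ all pass the test $(k,\tau_a,I_{jz})$.
> 4. Each cluster runs as many copies as it can among those with accepted work left in their current window. Shorter windows have priority.

### 4.2 Analysis of Timetable

The first proposition says that the classes are small on average and leave room for the expected work.

**Proposition 2.** *We have $\sum_jw_j\sum_{a\in j}\mu_a\tau_a=O(\delta^{-3})\,\mathrm{OPT}$. Moreover, each piece $a$ of each job $j$ has a measure $\nu_a$ of total $q_a\ell_a$ on $[r_j,r_j+\tau_a]$, such that $\sum_{a:k(a)=k}\nu_a$ has density at most $e^{6\delta}M_k$ for every $k$.*

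*Proof.* See Appendix A.2. ∎

Call a piece $a$ of job $j$ *unlucky* in round $z$ if it is ineligible, or if the test $(k(a),\tau,I_{jz})$ fails for some class $\tau\le\tau_a$.

**Proposition 3.** *At speed $1+\varepsilon$, every accepted piece is finished within its window, unless its job completes first. On the trajectory of $j$, a piece $a$ of $j$ is unlucky in round $z$ with probability at most $\min\{1,(\Gamma\tau_a/|I_{jz}|)^2\}$.*

*Proof.* See Appendix A.3. ∎

**Proposition 4.** *At speed $1+\varepsilon$, every job satisfies*

$$\mathbb E[C_j-r_j]\le\frac{256P\Gamma}{\delta\eta}\,e^{2\eta P}\sum_{a\in j}\mu_a\tau_a.$$

*Proof.* See Appendix A.4. ∎

**Theorem 5.** *In the model of Section 3, for every $0<\varepsilon\le1$, Timetable is $(1+\varepsilon)$-speed $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$-competitive for expected weighted flowtime. The hidden constant is absolute.*

*Proof.* Combine Propositions 2 and 4. We have $\eta P=O(\delta^{-1}\log(1/\delta))$, and all other factors are polynomial in $1/\delta$. ∎

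**Proposition 6.** *Suppose the entries of $T_j$ are independent. Then a labelled plan satisfying (2) can be found with $O(1+\delta^{-1}\log R)$ passes over the pieces, each evaluating every $\lambda_k$ once. Here $R=\max\{\max_ax_a,\max_kB_k(0)/S_k\}/\min_ax_a$.*

*Proof.* See Appendix A.5. ∎

## 5 Conclusion

For preemptible single-task jobs with known duration laws, cross-cluster insurance remains scalable when speeds are random and unobserved. Its competitive ratio is necessarily exponential in $1/\varepsilon$, whereas known durations allow a linear one. We leave open the logarithmic gap in the exponent, and whether a deterministic algorithm can be scalable.

## Appendix A

### A.1 Proof of Theorem 1

Jobs will try $d$ levels of clusters. A coin makes a constant fraction of them late at the start. Each further level multiplies the lateness by four and the survival probability by one half, and lets only an $O(\varepsilon)$ fraction catch up.

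**The instance.** We choose integers $H$, $N$ and $1/\gamma$, in this order, each sufficiently large. To *block* a cluster during an interval, release a job every $\gamma$ time units with duration $\gamma$ on that cluster and $\infty$ elsewhere.

Level 1 has one cluster. Level 2 has a left and a right cluster. Each level $i=3,\dots,d$ has four clusters, numbered $0$ to $3$, and a period length $L_i=2\cdot4^{i-3}$. Take $H$ divisible by $L_d$. In the period $[zL_i,(z+1)L_i)\subseteq[0,H)$, cluster $z\bmod4$ of level $i$ is open and the other three are blocked.

At each even time $r\in[0,H)$, release $N$ left and $N$ right *main jobs*, for a total of $NH$. A main job can use one cluster per level: the level-1 cluster, the level-2 cluster of its side, and at each level $i\ge3$ the cluster that is open at time $r$. Its durations elsewhere are infinite.

Put $\ell_i=2^{i-1}/N$. Independently for each $i$, the duration at level $i$ is $\ell_i$ with probability $h_i$ and $\infty$ otherwise. Here $h_i=1/2$ for $i<d$, and $h_d=1$. *Attempt* $i$ means the first $\ell_i$ units of service at level $i$.

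For each $r$, an independent fair coin declares one side *urgent*. The level-2 cluster of that side is blocked during $[r+1,r+2)$.

**The benchmark.** Run every blocking job on arrival. Serve the urgent side in $[r,r+1)$ and the other side in $[r+1,r+2)$, each by the following pipeline.

Cut the unit interval into $g$ ticks and the $N$ jobs into $g$ equal groups, where $g2^d$ divides $N$. The unfinished jobs of group $n\le g-d+1$ make attempt $i$ in tick $n+i-1$. All clusters used are open. A tick holds $2^{1-i}N/g$ such attempts, and the demand for them is dominated by a binomial variable with this mean.

Postpone the jobs that do not fit, together with the last $d-1$ groups. The expected postponed fraction is at most $d\sqrt{g/N}+d/g$. Run these jobs at level $d$ after time $H$, which gives each a flowtime of at most $2^dH$. Every other main job has flowtime at most 2, and the blocking jobs cost at most $4dH$ in total. For large $g$ and $N/g$, and for all coins and all $\gamma$,

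$$\mathrm{OPT}\le3NH.$$

It suffices to show that the algorithm's cost, averaged over the coins, is at least $2^{d-13}NH$. We may therefore assume that it is at most $2^dNH$.

**Capacity bounds.** In a maximal blocked interval $I$, main jobs receive at most $\varepsilon|I|+y_I$ service, where $y_I$ is the blocking work from $I$ that remains at its end. This backlog costs at least $y_I^2/(4\gamma)$. For small $\gamma$ we thus have $\sum_I\mathbb Ey_I\le\varepsilon H/2$, summed over all clusters.

A main job that is unfinished at time $H$ either arrived after $H-\sqrt H$ or has flowtime at least $\sqrt H$. The expected fraction of such jobs is at most $(2^d+3)/\sqrt H$. For large $H$ this is at most $2^{-d}\varepsilon/2$.

Now pick a uniformly random main job and consider its trajectory. Let $r$ be its arrival time, $Q(t)$ its survival probability, and $x_i(t)\le\ell_i$ the service given to attempt $i$. The cost is finite, so the trajectory almost surely finishes attempt $d$. For $i\ge3$, let $t_i$ be the end of the level-$i$ period containing $r$. Define

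$$\omega_i(U)=N\int_UQ\,dx_i.$$

Then $H\,\mathbb E\,\omega_i(U)$ is the expected service that all main jobs receive on attempt $i$ during their respective time sets $U$.

The clusters of a level $i\ge3$ are open for total time $H$ and blocked for total time $3H$. Service after time $H$ contributes at most $\varepsilon/2$ to $\mathbb E\,\omega_i$. Also, for $3\le i<d$, the job's level-$i$ cluster is blocked throughout $[t_i,t_{i+1})$. Hence

$$\mathbb E\,\omega_i([0,\infty))\le1+5\varepsilon\quad(3\le i\le d),\qquad\mathbb E\,\omega_i([t_i,t_{i+1}))\le4\varepsilon\quad(3\le i<d).\tag{5}$$

**Few jobs leave the order.** For $3\le i\le d$, let $D_i$ be the event that at some time an attempt of level at least $i$ is at least half served while an attempt of level below $i$ is unfinished.

Factor $Q=Q^-Q^+$ into the survival probabilities of the levels below $i$ and of the other levels. Put

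$$d\kappa=Q^+\sum_{l\ge i}h_l\,dx_l/\ell_l.$$

A finished attempt $l\ge i$ contributes to $\int d\kappa$ at least the drop that it causes in $Q^+$. Since $Q^+$ falls from 1 to 0, we have $\int d\kappa\ge1$. Also $Q^-\ge2^{1-i}$ at all times.

On $D_i$, consider the time before any attempt of level at least $i$ is half served. During this time $Q^+=1$ and $Q^-\ge2^{2-i}$, and $\kappa$ gains at least $1/4$. Therefore

$$\sum_{l\ge i}h_l2^{1-l}\,\omega_l([0,\infty))=\int Q^-d\kappa\ge2^{1-i}\big(1+\tfrac14\mathbf 1_{D_i}\big).$$

Since $\sum_{l\ge i}h_l2^{1-l}=2^{1-i}$, the first bound in (5) gives $\Pr[D_i]\le20\varepsilon$. Let $D=\bigcup_iD_i$.

**Many jobs start late.** For $2\le i<d$, let $O_i$ be the event that attempts $1,\dots,i$ are finished by time $t_{i+1}$. Note that $t_3=r+2$. Put

$$X=\omega_1([r,r+1)),\qquad Y=\omega_2([r,r+1)),\qquad Y'=\omega_2([r+1,r+2)).$$

We claim that $X+Y+2Y'\ge2$ on $O_2\setminus D$. On this event no deeper attempt finishes before attempts 1 and 2 do. There are two cases.

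- If attempt 1 finishes by time $r+1$ and no later than attempt 2, then $X=1$ and $Y+Y'\ge1$.
- Otherwise, let $f$ be the fraction of attempt 2 served before time $r+1$. This service is given while $Q=1$, so $Y=2f$ and $Y'\ge1-f$.

Now condition on the job being urgent. The coin is unknown before time $r+1$, so $\mathbb EX\le(1+\varepsilon)/2$. Capacity gives $\mathbb EY\le1+\varepsilon$, and the blocking gives $\mathbb EY'\le2\varepsilon$. Half of the jobs are urgent, so Markov's inequality yields

$$\Pr[O_2\setminus D]\le\frac12+\frac14\Big(\frac32(1+\varepsilon)+4\varepsilon\Big)\le\frac78+2\varepsilon.$$

**Few jobs catch up.** Let $3\le i<d$. On $O_i\setminus(O_{i-1}\cup D)$, less than half of attempt $i$ is served by time $t_i$. The rest is served by time $t_{i+1}$, while $Q\ge2^{1-i}$. Thus $\omega_i([t_i,t_{i+1}))\ge1/2$, and by (5) this event has probability at most $8\varepsilon$. Altogether,

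$$\Pr[O_{d-1}\cup D]\le\frac78+30\varepsilon d\le\frac{15}{16}.$$

Outside $O_{d-1}\cup D$, we have $Q\ge2^{2-d}$ until time $t_d$. The difference $t_d-r$ is uniform on $\{2,4,\dots,L_d\}$, so it is below $L_d/32$ with probability at most $1/32$. The mean flowtime of a main job is therefore at least

$$\frac1{32}\cdot\frac{L_d}{32}\cdot2^{2-d}=2^{d-13}.$$

Some fixed outcome of the coins attains this average, and its ratio is at least $2^{d-13}/3$. ∎

### A.2 Proof of Proposition 2

Let $W_k(t)=\int B_k(\rho)\,d\rho$ be the weight in virtual queue $k$ at time $t$. Put

$$F=\sum_k\int W_k(t)\,dt,\qquad X=\sum_jw_j\sum_{a\in j}\mu_ax_a,\qquad\Phi=\sum_k\frac1{2S_k}\int_0^\infty B_k(\rho)^2\,d\rho.$$

Each positive $B_k(\rho)$ falls at rate $S_k$, so $\Phi$ falls at rate $\sum_kW_k$. Hence $F=\sum_j\Delta_j$, where $\Delta_j$ is the jump of $\Phi$ when $j$ is inserted.

**Bounding a jump.** Within a block $G$, the sequences $\rho_Gq_a\ell_a$ and $w_j\mu_a$ have equal totals, and the prefix sums of the first dominate those of the second. The labels are nondecreasing, so summation by parts gives

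$$\sum_{a\in G}\rho_Gq_a\ell_a\theta_a\le w_j\sum_{a\in G}\mu_a\theta_a.\tag{6}$$

Suppose the insertion adds $B'_k$ to $B_k$. A piece $a\in G$ contributes to $S_k^{-1}\int B_kB'_k$ the amount

$$q_a\ell_a\int_0^{\rho_G}\frac{B_k(\rho)}{S_k}\,d\rho\le q_a\ell_a\big(\lambda_k(\theta_a)+\rho_G\theta_a\big).$$

Also $\frac12\int(B'_k)^2=\int y\rho(y)\,dy$, where $\rho(y)$ is the density at position $y$ of the inserted work. Within piece $a$ we have $y\le x_a\le\theta_a$. Using $S_k\ge1$ and applying (6) twice, we obtain

$$\Delta_j+w_j\sum_a\mu_ax_a\le\mathrm{price}+3\,\mathrm{wait}.\tag{7}$$

**Comparing with a policy.** Take any unit-speed policy of finite cost $K$. A trajectory of $j$ defines a labelled plan. List the pieces in order of finishing time until their masses sum to 1, and label each with the age of $j$ when it finishes. Then $\mathrm{wait}'$ is the conditional expected weighted flowtime of $j$.

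Suppose a piece $a$ of this plan is being served on cluster $k$ at time $t$. Only earlier pieces have finished, so $Q_j(x_j(t))\ge q'_a$. Each $B_k(\rho)$ falls at rate at most $S_k$, so

$$\lambda_k(\theta'_a)\le\lambda_k(t-r_j)\le W_k(t)/S_k.$$

The functions $W_k$ are deterministic. Hence

$$\mathbb E\,\mathrm{price}'\le\sum_k\int\Pr[j\text{ runs in }k\text{ at time }t]\,\frac{W_k(t)}{S_k}\,dt.$$

Summed over $j$, the right side is at most $e^{-5\delta}F$. Now (2) and (7) give $F+X\le e^{-\delta}F+e^{4\delta}K/\delta$. Thus $F+X=O(\delta^{-2})\,\mathrm{OPT}$.

**The classes.** Until time $t_G$, a block keeps at least a fraction $1-e^{-\delta}$ of its weight in the queue. Therefore

$$\sum_jw_j\sum_{a\in j}\mu_a\tau_a\le\frac{2F}{1-e^{-\delta}}+2X=O(\delta^{-3})\,\mathrm{OPT}.$$

To define the measures, take the virtual service given to $G$ before $t_G$, multiply it by $e^\delta$, and divide it among the pieces of $G$ in proportion to $q_a\ell_a$. The total density on cluster $k$ is at most $e^\delta S_k=e^{6\delta}M_k$. ∎

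### A.3 Proof of Proposition 3

Fix a cluster with $M$ slots. All sums range over its pieces.

**The budgets fit.** Let $I=[t_0,t_0+L)$ be dyadic. If $n_a(I)>0$, then (3) and eligibility give $r_j\ge t_0-8L/\eta$ and $r_j+\tau_a\le t_0+L$. So $\nu_a$ is supported in $[t_0-8L/\eta,\,t_0+L]$.

Suppose this support contains a point $t_0-y$ with $y>0$. Then the job has age at least $y$ at time $t_0$. Counting the rounds that meet $I$ gives

$$n_a(I)\le2+\eta^{-1}\ln(1+L/y).$$

We integrate against the measures $\nu_a$, using $\int_0^Y\ln(1+1/y)\,dy\le1+\ln(1+Y)$:

$$\begin{aligned}\sum_aq_a\ell_a\min\Big\{1,\frac{n_a(I)}P\Big\}&\le e^{6\delta}M\Big(L+\frac1P\int_0^{8L/\eta}\Big(2+\frac{\ln(1+L/y)}\eta\Big)dy\Big)\\&\le e^{6\delta}ML\Big(1+\frac{17+\ln(1+8/\eta)}{\eta P}\Big)\le e^{7\delta}ML.\end{aligned}$$

The second terms of the budgets sum to at most $\delta^3e^{6\delta}ML(1+8/\eta)\le\delta e^{6\delta}ML$. Hence

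$$\sum_ab_a(I)\le e^{10\delta}M|I|.\tag{8}$$

**Accepted work finishes.** Only classes $\tau\le|I|/\Gamma$ can be accepted for windows inside $I$. For each such class, the test at its last acceptance bounds the length of its distinct accepted pieces by (4). Summed over the classes, the last terms of (4) give at most $7\Gamma^{-1/4}M|I|=\delta M|I|$. By (8), the distinct pieces accepted for windows inside $I$ have total length at most $e^{11\delta}M|I|$.

Consider a copy with window $I$. Whenever it waits, all $M$ slots serve windows that contain the current time and are no longer than $I$. Such windows lie inside $I$. The copy's own accepted work is at most $|I|/\Gamma$, because $x_a\le\tau_a$. Its waiting and running times therefore sum to at most

$$\frac{e^{11\delta}+1/\Gamma}{1+\varepsilon}\,|I|<|I|.$$

This argument holds in every run, including the runs that define trajectories.

**Tests rarely fail.** Use the threshold description with $\xi_j=0$. By (1), an unfinished job $j'$ has $\xi_{j'}<u_{j'}$. A piece $a$ of a job $j'\ne j$ can thus be requested for a window inside $I$ only if one of the following holds:

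- $\xi_{j'}<e^{2\delta}q_a$, and $v_{j'}+i_a$ is congruent modulo $P$ to one of the $n_a(I)$ relevant rounds;
- $\xi_{j'}<\delta^3q_a$, and $n_a(I)>0$.

The union of these events depends only on $(\xi_{j'},v_{j'})$ and has probability at most $b_a(I)/\ell_a$. Also, the class-$\tau$ pieces of one job on one cluster have total length at most $\tau$.

Fix a test and an interval $I$ in it, with $D=|I|/\tau\ge\Gamma$. Let $b$ be the sum in (4). It is deterministic, and $b\le2M|I|$ by (8). The length requested by jobs other than $j$ is bounded by a sum of independent variables in $[0,\tau]$ whose total mean is at most $b$.

Put $x=M|I|D^{-1/4}/2$, which is half the last term of (4). Job $j$ itself requests at most $\tau\le x$. By Bernstein's inequality, the bound (4) is exceeded with probability at most

$$\exp\Big(-\frac{x^2}{2\tau b+2\tau x/3}\Big)\le e^{-\sqrt D/20}\le\frac{24\cdot20^4}{D^2}.$$

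Now let $D_0=|I_{jz}|/\tau_a$. If $D_0<\Gamma$, the claimed bound equals 1. Otherwise $a$ is eligible. For each $n\ge0$ there are $n+1$ pairs $(\tau,I)$ with $\tau\le\tau_a$, $I\supseteq I_{jz}$ and $|I|/\tau=2^nD_0$. A union bound gives probability at most

$$\frac{24\cdot20^4}{D_0^2}\sum_{n\ge0}\frac{n+1}{4^n}\le\frac{\Gamma^2}{D_0^2}.\qquad∎$$

### A.4 Proof of Proposition 4

Work on the trajectory of $j$. Let $u(z)$ be the unfinished mass at the start of round $z$, with $u(z)=0$ once the trajectory has ended. Let $Z(z)$ be the total mass of the pieces that are unlucky in at least one of the rounds $z,\dots,z+2P-1$. We claim that

$$u(z+2P)\le\delta^{-3}e^{\delta-\delta P}\,u(z)+\frac2\delta\,Z(z).\tag{9}$$

**Proof of the claim.** We may assume $u(z+2P)>0$. Call a piece *good* if it is not counted in $Z(z)$. Classes are nondecreasing along each cluster, so the good pieces of a cluster form an initial run. Stages are also nondecreasing along each cluster.

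Let $i\ge0$ be the least integer with $\delta^3\beta_{i+1}<u(z)$. Then $u(z)\le\beta_i<\delta^{-3}e^\delta u(z)$, and every piece of stage below $i$ is cheap from round $z$ on. Choose $z_0\in[z,z+P)$ with $z_0\equiv v_j+i\pmod P$.

In round $z_0$, every unfinished good piece of stage at most $i$ is requested and accepted. By Proposition 3 it is finished in that round.

Suppose that all good pieces of stage below $i+l$ are finished before round $z_0+l$, where $1\le l\le P$. The pieces of stage at least $i+l$ have total mass at most $\beta_{i+l}$, so

$$u(z_0+l)\le\beta_{i+l}+Z(z).$$

There are three cases.

- If $l=P$, this inequality gives (9).
- If $Z(z)>\delta\beta_{i+l}$, it gives $u(z_0+l)\le2Z(z)/\delta$, and (9) follows.
- Otherwise $u(z_0+l)\le e^\delta\beta_{i+l}$. The good pieces of stage $i+l$ are then on schedule and are finished by the end of round $z_0+l$, so the induction continues.

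This proves (9).

**Summing over rounds.** Let $U_n=\sum_{z\le n}A_z\,\mathbb Eu(z)$, which is finite. Since $2\eta=\delta/4$ and $\delta P\ge136/\delta$, we have $e^{2\eta P}\delta^{-3}e^{\delta-\delta P}\le1/2$. Multiplying (9) by $A_{z+2P}$ and summing over $z\le n-2P$ gives

$$U_n\le\frac12U_n+\frac2\delta\,e^{2\eta P}\sum_zA_z\,\mathbb EZ(z).$$

Put $Y_a=4\Gamma\tau_a/\eta$. Proposition 3 and (3) give

$$\mathbb EZ(z)\le2P\sum_a\mu_a\min\{1,(Y_a/A_z)^2\}.$$

Two geometric series give $\sum_zA_z\min\{1,(Y_a/A_z)^2\}\le4Y_a/\eta$. Hence, for every $n$,

$$U_n\le\frac{128P\Gamma}{\delta\eta^2}\,e^{2\eta P}\sum_a\mu_a\tau_a.$$

Finally, by (1),

$$\mathbb E[C_j-r_j]\le\sum_z(A_{z+1}-A_z)\,\mathbb Eu(z)\le2\eta\sup_nU_n.\qquad∎$$

### A.5 Proof of Proposition 6

For a piece $a$ of cluster $k$, put $m_a=\Pr[T_{jk}=x_a]$ and $\hat\ell_a=\ell_a\Pr[T_{jk}\ge x_a]$. By independence, every plan satisfies

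$$\mu_a=c_am_a,\qquad q_a\ell_a=c_a\hat\ell_a,$$

where $c_a$ is the probability that no earlier piece of another cluster succeeds. The factor $c_a$ is nonincreasing along each cluster.

**The sweep.** Consider the values $y=e^{\delta n}$, $n\in\mathbb Z$. The *gain* of $a$ at $y$ is $w_jym_a-\lambda_k(\delta y)\hat\ell_a$. Among the initial runs of cluster $k$ whose endpoints are at most $\delta y$, let $E_k(y)$ be the longest one of maximum total gain.

The gain of a piece divided by $y$ is nondecreasing in $y$, so $E_k(y)$ grows with $y$. It is empty when $\delta y<\min_ax_a$. It contains every piece once $\delta y$ exceeds all endpoints and $B_k(0)/S_k$. This gives the stated number of passes.

Let $y_a$ be the first value at which $a$ enters. A *group* consists of the pieces of one cluster with equal $y_a$. List the groups by increasing value, omit the pieces with $q_a=0$, and set $\theta_a=\delta y_a$.

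Let $Y$ be the least $y_a$ among the pieces that succeed. Then $\mathrm{wait}=\delta w_j\mathbb EY$. Each group has nonnegative total gain at its own value, and $c_a$ is constant on it. So $\mathrm{price}\le w_j\mathbb EY$, and

$$\mathrm{price}+3\,\mathrm{wait}\le e^{3\delta}w_j\mathbb EY.$$

**Comparison.** Take any labelled plan, and a group of value $y$. Put $y^-=e^{-\delta}y$. The pieces of the group that this plan labels with $\theta'_a\le\delta y^-$ form an initial part of the group.

Every prefix of this part could have been added to $E_k(y^-)$, so it has nonpositive gain at $y^-$. We sum by parts with the nonincreasing factors $c'_a$ and use $\lambda_k(\theta'_a)\ge\lambda_k(\delta y^-)$. This shows that the part contributes at least $w_jy^-\sum\mu'_a$ to $\mathrm{price}'$.

Each other piece of the group that occurs in the plan contributes at least $w_jy^-\mu'_a$ to $\mathrm{wait}'/\delta$. Hence

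$$\mathrm{price}'+\mathrm{wait}'/\delta\ge e^{-\delta}w_j\sum_a\mu'_ay_a\ge e^{-\delta}w_j\mathbb EY.$$

Together with the previous bound, this is (2). ∎
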